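\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Robustness 0.35 with Perfect Consistency for the\\ Secretary Problem with Predictions and a Chosen Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Chosen Order Secretary Problem (COSP)} of Karisani et al.\ (2026), a decision-maker receives a predicted value for every candidate and then fixes the interview order. Their algorithm is perfectly consistent, meaning that it is optimal when the predictions are exact, and its worst-case competitive ratio is at least $0.262$. Later work raised this constant to about $0.306$, which is optimal for a uniformly random order.

We give a perfectly consistent algorithm for COSP that hires the best candidate with probability more than $0.35$ on every instance. This is within $5\%$ of the classical limit $1/e\approx0.368$. The order is fixed in advance, and only the top-predicted candidate is scheduled. We also prove that no perfectly consistent algorithm with such a schedule has competitive ratio $0.3644$, so these schedules cannot reach $1/e$.

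For maximum multiplicative error $\epsilon$ and any $c<0.35$, a variant of the algorithm has competitive ratio $\max\{c,1-O(\epsilon)\}$. When $\epsilon$ is restricted to $[0,1]$, a second algorithm achieves $\max\{1/e,1-\epsilon\}$.
\end{abstract}

\section{Introduction}

In the secretary problem, candidates are interviewed one at a time, and each must be hired or rejected on the spot. Under a uniformly random order, Dynkin's rule~\cite{Dyn} hires the best one with probability at least $1/e$, and no larger constant is possible.

Fujii and Yoshida~\cite{FY} added a prediction $\hat v_i$ of each value $v_i$, with error $\epsilon=\max_i|1-\hat v_i/v_i|$. An algorithm should then be \emph{consistent}, that is, nearly optimal when $\epsilon$ is small. It should also be \emph{robust}, keeping a constant competitive ratio however wrong the predictions are.

Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco~\cite{KDBHM} let the decision-maker choose the order as well. For this problem, COSP, they proved the ratio $\max\{0.262,\frac{1-\epsilon}{1+\epsilon}\}$. Chen and Tang~\cite{CT} and Balkanski, Chatzitheodorou, Gkatzelis and Yang~\cite{BCGY} then showed that the optimal robustness under perfect consistency is about $0.306$ for the random-order problem (ROSP). Since one may choose a random order, this is also the best bound in the literature for COSP.

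\subsection{Our Contributions}

\paragraph{Robustness $0.35$ for COSP.}
Our main result, Theorem~\ref{thm:main}, is a perfectly consistent algorithm that hires the best candidate with probability more than $0.35$, with no restriction on the errors. It closes more than two thirds of the gap between $0.306$ and $1/e$. As in~\cite{KDBHM}, only the top-predicted candidate is scheduled. We draw its arrival time from a distribution, a possibility left open there.

\paragraph{Inexact predictions.}
For every $c<0.35$, rounding the observed values gives the ratio $\max\{c,1-O(\epsilon)\}$ (Corollary~\ref{cor:smooth}). On the range $\epsilon\in[0,1]$, a simple algorithm gives $\max\{1/e,1-\epsilon\}$ (Theorem~\ref{thm:range}). This improves both terms of the bound in~\cite{KDBHM} on that range, but the algorithm has no constant guarantee as $\epsilon\to\infty$. We do not obtain a single algorithm with ratio $\max\{0.35,\frac{1-\epsilon}{1+\epsilon}\}$ for all $\epsilon$.

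\paragraph{An upper bound below $1/e$.}
If only the top-predicted candidate is scheduled, perfect consistency forces a competitive ratio below $0.3644$ (Theorem~\ref{thm:upper}). Our algorithm is therefore within $0.015$ of optimal for these schedules.

\subsection{Technical Overview}

Number the candidates by decreasing prediction, and call a candidate a \emph{mistake} if its prediction is wrong. Until it sees a mistake, a perfectly consistent algorithm must wait for candidate $1$ and hire it.

\paragraph{Scheduling candidate $1$.}
Three kinds of instance constrain the arrival time of candidate $1$. If another candidate is unexpectedly good, candidate $1$ should come late. If candidate $1$ is the only mistake and is worthless, it should come early. If nearly every prediction is wrong, its time should suit Dynkin's rule. Both a uniform time and the last position suit that rule, so we mix the two.

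\paragraph{Using a mistake as local evidence.}
A single mistake may be seen late, and switching to Dynkin's rule at that point is too weak for our target. We therefore use the index of the mistake. A mistake at candidate $y$ suggests that $y+1$ may be the best, but it gives little reason to settle for less than $\hat v_{y+1}$. After such a mistake we use an early cutoff for values of at least $\hat v_{y+1}$ and a later cutoff for lower values.

\paragraph{Removing the dependence on the ranking.}
The true ranking may interleave mistakes and correct candidates arbitrarily. Lemma~\ref{lem:open} bounds the probability of reaching the best candidate in terms of a single random time, whatever the interleaving. What remains is a short list of elementary integrals.

\subsection{Related Work}

\paragraph{Secretary problems with predictions.}
Switching rules at the first mistake is due to~\cite{FY}. Scheduling candidate $1$ and randomizing the decision to hire it are due to~\cite{KDBHM}. From~\cite{CT,BCGY} we take two further ideas: values above $\hat v_1$ get their own cutoff, and candidate $2$ is accepted early once a mistake is known. Our index-dependent cutoffs extend the second idea to the whole predicted ranking. Case 3 below follows~\cite{CT} in bounding the probability of surviving until the first value above $\hat v_1$. Balkanski, Ma and Maggiori~\cite{BMM} combined smoothness with a constant probability of hiring the best candidate.

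\paragraph{Upper bounds.}
The bounds for ROSP in~\cite{CL,CT,BCGY} raise some of the values above $\hat v_1$. We combine those instances with one in which candidate $1$ is worthless. Placing a prior on the number of candidates goes back to Presman and Sonin~\cite{PS}, and the continuous-time formulation to Bruss~\cite{Bruss}. The reduction to order-based algorithms by Ramsey's theorem is from~\cite{MSM}.

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:smooth} treats inexact predictions, and Section~\ref{sec:upper} proves the upper bound. The appendix proves two lemmas and evaluates the integrals of one case.

\section{Preliminaries}\label{sec:prelim}

There are $n$ candidates with fixed unknown values $v_i\ge0$ and known predictions $\hat v_1\ge\dots\ge\hat v_n\ge0$. Before any interview, the algorithm chooses arrival times $t_i\in[0,1]$, possibly at random. It learns $v_i$ at time $t_i$ and may hire at most one candidate, on arrival.

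We compare values and predictions numerically and break ties in favor of the smaller index. The best candidate is $i^*$, with value $v^*$. A \emph{record} is a candidate better than all earlier ones. The competitive ratio is $\E[\mathrm{ALG}]/v^*$, which is at least the probability of hiring $i^*$. An algorithm is \emph{perfectly consistent} if it hires a candidate of value $v^*$ with probability one whenever all predictions are exact.

Candidate $i$ is \emph{correct} if $v_i=\hat v_i$ and a \emph{mistake} otherwise. It is \emph{large} if $v_i>\hat v_1$. Let $W$ be the set of mistakes other than candidate $1$. The \emph{level} of $i$ is
\[
\ell(i)=1+\bigl|\{k:\hat v_k\text{ ranks strictly above }v_i\}\bigr|,
\]
and it is known when $i$ arrives. The following facts are immediate.
\begin{itemize}[nosep]
\item Level $1$ consists of the large candidates, together with candidate $1$ if it is correct.
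\item Every candidate has level at least $\ell(i^*)$, and every candidate $k<\ell(i^*)$ is a mistake.
\item A correct candidate $j$ has level $j$, and every worse candidate has level at least $j+1$.
\end{itemize}
We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\psi(x)=x\ln(1/x)$. The function $\psi$ is concave, with its maximum at $1/e$.

\section{COSP with Perfect Consistency}\label{sec:main}

We first describe the algorithm and then analyze it case by case.

\subsection{Algorithm Intuition}

The parameters are
\[
p=0.77,\qquad s=\tfrac27,\qquad w=0.35,\qquad r=0.48 .
\]
Each $y\in W$ has a \emph{release time} $r_y$. We set $r_y=r$ for $y\ge3$. We set $r_2=0.58$ if $\ell(2)\le4$, and $r_2=0.55$ otherwise.

Large values have the earliest cutoff, $s$. A mistake $y\in W$ opens the levels up to $y+1$ from time $w$, and all levels from time $r_y$. Candidate $2$ has a later release time because candidate $3$ needs extra protection when $1$ and $2$ are the only mistakes.

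\medskip
\noindent\textbf{Algorithm 1.}
Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$, and set $t_i=u_i$ for $i\ge2$. Independently, set $t_1=\max\{s,u_1\}$ with probability $p$, and $t_1=1$ otherwise. Hire the first record $i$ that meets one of these conditions.
\begin{enumerate}[label=(\alph*),nosep]
\item $i=1$ is correct, and no member of $W$ has arrived.
\item $i$ is large and $t_i>s$. A large candidate $1$ with $t_1=s$ meets this condition with probability $1/22$.
\item $\ell(i)=2$, and either candidate $1$ arrived earlier, or $i$ is a mistake and $t_i>r$.
\item $t_i>w$, and some $y\in W$ with $y\ge\ell(i)-1$ arrived earlier.
\item $t_i>r_y$ for some $y\in W$ that has arrived, where $y=i$ is allowed.
\end{enumerate}
\medskip

The time $t_1$ has mass $ps=0.22$ at $s$, density $p$ on $(s,1)$, and mass $1-p$ at $1$. Thus $\Pr[t_1\le t]=pt$ for $s\le t<1$. The event that $t_1=s$ and the coin in (b) succeeds has probability $0.01$.

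\subsection{Competitive Ratio Guarantee}

\begin{theorem}\label{thm:main}
Algorithm 1 is perfectly consistent. For all values and predictions, it hires $i^*$ with probability more than $0.35$.
\end{theorem}

The proof uses two lemmas, proved in the appendix. In both, we fix $t\in(s,1]$ and condition on $t_{i^*}=t$ and on the set $A$ of candidates arriving before $t$. Let $R$ be the conditional probability of \emph{reaching} $i^*$, that is, of hiring nobody before $t$.

\begin{lemma}\label{lem:basic}
Let $x\ge s$. If no member of $A$ can be hired at or before time $x$, then $R\ge(x\wedge t)/t$.
\end{lemma}

For the second lemma, let $\lambda\ge2$ be such that all candidates other than $i^*$ have level at least $\lambda$. The \emph{triggers} are the following candidates, with $i^*$ excluded:
\begin{itemize}[nosep]
\item each $y\in W$ with $y\ge\lambda-1$, for which we put $e_y=w$;
\item each other $y\in W$, for which we put $e_y=r_y$;
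\item candidate $1$ if $\lambda=2$, for which we put $e_1=s$.
\end{itemize}
The \emph{opening time} is $\sigma=\min_y\max\{e_y,t_y\}$, taken over the triggers, with $\sigma=1$ if there are none. The event $\sigma<t$ is determined by $A$: it holds exactly when some trigger $y\in A$ has $e_y<t$. Call $\kappa\le0.58$ \emph{admissible} if $\kappa\le e_y$ for every trigger with $e_y>w$. The value $\kappa=r$ is always admissible.

\begin{lemma}\label{lem:open}
If $\sigma\ge t$, then $R=1$. If $\sigma<t$, then $R\ge\E[\sigma\wedge\kappa\mid A]/t$ for every admissible $\kappa$. If in addition the best member of $A$ is not a trigger, then $R\ge\E[\sigma\mid A]/t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be the probability of hiring $i^*$. We use the bounds
\[
\psi(s)>0.35793,\qquad\psi(w)>0.36743,\qquad\psi(r)>0.35230 .
\]
Case 0 proves consistency. Cases 1--3 cover $\ell(i^*)=1$. When $\ell(i^*)\ge2$, Cases 4 and 5 apply if $i^*$ is a mistake, and Cases 6 and 7 apply if it is correct.

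\paragraph{Case 0: there are no mistakes.}
No condition holds before candidate $1$ arrives, and then (a) hires it.

\paragraph{Case 1: $i^*=1$ has level $1$.}
If candidate $1$ is large, Lemma~\ref{lem:basic} with $x=s$ gives
\[
P\ge0.01+p\,\psi(s)+(1-p)s>0.3513 .
\]
If it is correct, no earlier candidate can be hired by time $w$. When reached after $w$, it is hired by (a) or (d). Hence $P\ge p\,\psi(w)+(1-p)w>0.3634$.

\paragraph{Case 2: $i^*\ne1$ is large, and candidate $1$ is a mistake.}
Without the coin in (b), nobody could be hired by time $s$, and Lemma~\ref{lem:basic} would give $\psi(s)$. For each value of $t_{i^*}>s$, the coin changes the run with probability at most $0.01$. So $P\ge\psi(s)-0.01(1-s)>0.3507$.

\paragraph{Case 3: $i^*\ne1$ is large, and candidate $1$ is correct.}
Let $k\ge1$ be the number of large candidates, and fix $t_{i^*}=t>s$. If other large candidates precede $t$, the best of them precedes $s$ with probability $s/t$, and then $i^*$ is hired. Let $S(t)$ be the probability of reaching $i^*$ given that no large candidate precedes it. Then
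\begin{equation}\label{eq:large}
P\ge\psi(s)+\int_s^1(1-t)^{k-1}\Bigl(S(t)-\frac st\Bigr)dt .
\end{equation}
Let $m$ be the number of mistakes that are not large, and let $T$ be their first arrival time, with $T=\infty$ if $m=0$. Put $\pi=\Pr[T<s]=1-(5/7)^m$. We count two disjoint ways of reaching $i^*$.

First, suppose $T<s$ and $t_1\le t\wedge w$. Then candidate $1$ is rejected, nobody before it is hired, and no record follows until $t$. This has probability $\pi p\,(t\wedge w)$.

Second, suppose $t_1>t$, which has probability $1-pt$. If $t\le w$ or $T>t$, then $i^*$ is reached. Otherwise it is reached with probability at least $w/t$.

We can do better when $t>w$ and exactly one mistake $y$ precedes $t$. If $y$ is the best member of $A$, it suffices that $t_y<r$. If the best member is some $z\ne y$, it suffices that $t_z<\max\{w,t_y\}$, which has probability $(t^2+w^2)/(2t^2)$. In either event $R\ge(w+\delta(t))/t$, where
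\[
\delta(t)=\frac{(t-w)_+^2}{2t}\wedge(r-w).
\]
Altogether,
\begin{equation}\label{eq:S}
\begin{split}
S(t)\ge{}&(1-pt)+\pi p\,(t\wedge w)-(1-pt)\Pr[T<t]\Bigl(1-\frac wt\Bigr)_+\\
&+(1-pt)\,m(1-t)^{m-1}\delta(t).
\end{split}
\end{equation}
Let $P_k$ be the right side of~\eqref{eq:large} with $S(t)$ replaced by $1-pt$.

\smallskip\noindent\emph{Case 3.1: $k\ge3$.}
The function $D(t)=1-pt-s/t$ is concave and is positive at $0.425$ and at $0.874$. Also $D(s)=-0.22$ and $D(1)>-0.056$. Keeping only its negative part gives
\[
P_k\ge\psi(s)-\Bigl(\frac57\Bigr)^2\frac{0.22\,(0.425-s)}2-0.056\cdot\frac{0.126^3}3>0.35007 .
\]
It remains to show that the other terms of~\eqref{eq:S} contribute a nonnegative amount. By concavity, $\Pr[T<t]\le\pi t/s$ for $t\ge s$. So these terms sum to at least $\pi Q(t)$, where
\[
Q(t)=p\,(t\wedge w)-(1-pt)(t-w)_+/s .
\]
This function is positive on $[s,w]$, convex on $[w,1]$ and negative at $1$. It therefore changes sign once, at some $t_0$, and
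\[
\int_s^1(1-t)^{k-1}Q(t)\,dt\ge(1-t_0)^{k-3}\int_s^1(1-t)^2Q(t)\,dt .
\]
The last integral exceeds $0.0319-0.0277>0$.

\smallskip\noindent\emph{Case 3.2: $k\le2$.}
The table gives $P_k$ and the integrals of the other three terms of~\eqref{eq:S} against $(1-t)^{k-1}$. Every entry is rounded down. In rows with a range of $m$, we use the smallest $\pi$ and $\Pr[T<t]\le1$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$k$&$m$&$P_k$&second term&third term&fourth term&total\\
\midrule
1&1&0.36071&0.05454&$-0.08384$&0.01878&0.3501\\
1&2&0.36071&0.09350&$-0.10582$&0.00340&0.3517\\
1&$\ge3$&0.36071&0.12133&$-0.11990$&0&0.3621\\
2&1&0.35629&0.01932&$-0.02199$&0&0.3536\\
2&$\ge2$&0.35629&0.03313&$-0.03607$&0&0.3533\\
\bottomrule
\end{tabular}
\end{center}
For the fourth term in the first row, split the integral at $r+\sqrt{r^2-w^2}$, where $\delta$ becomes constant. In the second row we used only $\delta\ge0.05$ on $[0.6,1]$. If $m=0$, then $P\ge P_k$.

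\paragraph{Case 4: $i^*$ is a mistake that is not large, and $i^*\ge3$ or $\ell(i^*)=2$.}
Take $\lambda=\ell(i^*)$ and $\kappa=r$. By (c), (d) and (e), candidate $i^*$ is hired if it is reached after $\sigma\wedge r$. For $i^*\ne1$, integrating Lemma~\ref{lem:open} over $t$ gives
\[
P\ge\E\,\psi(\sigma\wedge r)\ge\min\{\psi(s),\psi(r)\}>0.3523 .
\]
For $i^*=1$ we have $\sigma\ge w$, and the same argument gives $P\ge p\,\psi(r)+(1-p)w>0.3517$.

\paragraph{Case 5: $i^*\in\{1,2\}$ and $\ell(i^*)\ge3$.}
Take $\lambda=\ell(i^*)$ and let $m=|W\setminus\{i^*\}|$. Recall that $\{2,\dots,\lambda-1\}\subseteq W$. Candidate $i^*$ is hired if it is reached after $\sigma$. If $i^*=2$, it is also hired if it is reached after $r_2$. Lemma~\ref{lem:open} gives $P\ge\E f(\sigma)$, where
\[
f(x)=\begin{cases}(x\wedge\kappa)\ln(1/x)+(x-r_2)_+&\text{if }i^*=2,\\[2pt]
(x\wedge\kappa)\bigl(p\ln(1/x)+1-p\bigr)&\text{if }i^*=1.\end{cases}
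\]
With $G(x)=\Pr[\sigma>x]=(1-x)^{|\{y:\,e_y\le x\}|}$, we have
\begin{equation}\label{eq:G}
\E f(\sigma)=f(w)+\int_w^1f'(x)G(x)\,dx .
\end{equation}
The table lists an admissible $\kappa$, the exponent in $G$, and the resulting lower bound. The integrals are evaluated in Appendix~\ref{app:int}.
\begin{center}
\begin{tabular}{cccclc}
\toprule
$i^*$&$\lambda$&$m$&$\kappa$&exponent in $G$&bound\\
\midrule
2&$\le4$&1&0.58&1 from $w$&0.3579\\
2&$\le4$&$\ge2$&0.58&$\ge2$ from $w$&0.3543\\
2&$\ge5$&2&$r$&1 from $w$, 2 from $r$&0.3515\\
2&$\ge5$&$\ge3$&$r$&$\ge1$ from $w$, $\ge3$ from $r$&0.3509\\
1&3&2&0.58&2 from $w$&0.3527\\
1&4&2&$r_2$&1 from $w$, 2 from $r_2$&0.3537\\
1&$\le4$&$\ge3$&0.55&$\ge2$ from $w$, $\ge3$ from $0.58$&0.3541\\
1&$\ge5$&$\ge3$&$r$&$\ge2$ from $r$, $\ge3$ from $0.55$&0.3501\\
\bottomrule
\end{tabular}
\end{center}
Two possibilities remain. If $i^*=2$ and $m=0$, then $\sigma=1$ and $P\ge1-r_2\ge0.42$.

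If $i^*=1$ and $m=1$, then $W=\{2\}$ and $\lambda=3$. Let $H(t)$ be the success probability given $t_1=t>w$, so that $P\ge p\int_w^1H+(1-p)H(1)$. Candidate $1$ is hired if it is reached and $2\in A$, and nobody is hired before candidate $2$ arrives.
\begin{itemize}
\item If $\ell(2)=3$, then candidate $2$ is the second best and is rejected up to time $0.58$. Thus $H(t)\ge t\wedge0.58$ and $P>0.40$.
\item Otherwise candidate $3$ exists, is correct, and is the second best. When $2,3\in A$, use the last part of Lemma~\ref{lem:open}. When $2\in A$ and $3\notin A$, use Lemma~\ref{lem:basic} with $x=0.55$. This gives $H(t)\ge\frac{t^2+w^2}2+(1-t)(t\wedge0.55)$ and $P>0.363$.
\end{itemize}

\paragraph{Case 6: $i^*=2$ is correct.}
Take $\lambda=3$. Every trigger has $e_y=w$, so $\kappa=0.58$ is admissible. If $t_2=t\in(s,\sigma)$, then candidate $2$ is reached, and (c) hires it provided $t_1<t$. That event has probability $pt$ and is independent of $\sigma$. If candidate $2$ is reached after $\sigma$, then (d) hires it. Hence $P\ge\E g(\sigma)$, where
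\[
g(x)=\frac p2(x^2-s^2)+(x\wedge0.58)\ln\frac1x .
\]
If $W=\emptyset$, then $P\ge g(1)>0.3535$.

Otherwise $\Pr[\sigma\le0.58]\ge0.58$. On $[w,0.58]$ the function $g$ is concave and exceeds $0.383$ at both ends. On $[0.58,1]$ its minimum is at $\sqrt{0.58/p}$ and exceeds $0.340$. So $P>0.58\cdot0.383+0.42\cdot0.340>0.36$.

\paragraph{Case 7: $i^*=j\ge3$ is correct.}
Here $W=\{2,\dots,j-1\}\cup X$ with $X\subseteq\{j+1,\dots,n\}$. Take $\lambda=j+1$ and $\kappa=r$. Let $\xi=\max\{w,\min_{y\in X}t_y\}$, with $\xi=1$ if $X=\emptyset$. Then $\sigma\le\xi$ and $\sigma\wedge r=\xi\wedge r$. If $j$ is reached after $\xi$, then (d) hires it.

For $t>w$, let $H(t)$ be a lower bound on the success probability given $t_j=t$ and $A\cap X=\emptyset$. Using Lemma~\ref{lem:open} for $t>\xi$, we obtain
\[
P\ge\E g(\xi),\qquad g(x)=\int_w^xH(t)\,dt+(x\wedge r)\ln\frac1x .
\]

\noindent\emph{Case 7.1: $j\ge4$.}
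Now $\ell(2)\ge5$, so $r_2=0.55$. When $A\cap X=\emptyset$, no member of $A$ can be hired by time $r$. If reached, $j$ is hired by (d) when $j-1\in A$. It is hired by (e) when $j-1\notin A$, $2\in A$ and $t>0.55$. By Lemma~\ref{lem:basic} we may take
\[
H(t)=(t\wedge r)+r(1-t)\mathbf 1\{t>0.55\},\qquad\text{so that}\quad g(1)=0.35215 .
\]
For $x\le r$ we have $g(x)\ge\psi(x)\ge\psi(r)$. On $[r,1]$ the function $g$ is nonincreasing, because $H(t)\le r(2-t)\le r/t$. Thus $P\ge0.35215$.

\smallskip\noindent\emph{Case 7.2: $j=3$ and $X\ne\emptyset$.}
When $A\cap X=\emptyset$, no member of $A$ can be hired by time $r_2\ge0.55$. If reached, candidate $3$ is hired when $2\in A$. So we may take $H(t)=t\wedge0.55$.

On $[w,r]$ we have $g'(x)=x-1-\ln x\ge0$. On $[r,0.55]$ the function decreases to $g(0.55)>0.376$. Hence $g\ge\psi(w)$ on $[w,0.55]$. On $[0.55,1]$ its minimum is at $r/0.55$ and exceeds $0.3328$. Since $\Pr[\xi\le0.55]\ge0.55$,
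\[
P\ge0.55\,\psi(w)+0.45\cdot0.3328>0.3518 .
\]

\noindent\emph{Case 7.3: $j=3$ and $X=\emptyset$.}
As before, we may take $H(t)=t\wedge r_2$. If $r_2=0.58$, then $P\ge g(1)=0.35055$.

If $r_2=0.55$, this gives only $0.3375$. But now $\ell(2)\ge5$, so candidate $4$ exists, is correct, and is better than candidate $2$. When $2,4\in A$, the best member of $A$ is therefore not a trigger. For $t>0.55$, the last part of Lemma~\ref{lem:open} raises the contribution of this event from $0.55t$ to $(t^2+0.55^2)/2$. Hence
\[
P\ge0.3375+\int_{0.55}^1\frac{(t-0.55)^2}2\,dt>0.3526 .
\]
In every case $P>0.35$.
\end{proof}

\section{COSP with Inexact Predictions}\label{sec:smooth}

We now give guarantees in terms of $\epsilon$. The first comes from treating small errors as no error.

\begin{corollary}\label{cor:smooth}
For every $\theta\in[0,1)$, there is an algorithm for COSP whose competitive ratio is at least $0.35\cdot\frac{1-\theta}{1+\theta}$ on every instance and at least $\frac{1-\epsilon}{1+\epsilon}$ whenever $\epsilon\le\theta$. In particular, the ratio $\max\{c,1-O(\epsilon)\}$ is achievable for every $c<0.35$.
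\end{corollary}

\begin{proof}
Let $\tilde v_i=\hat v_i$ if $(1-\theta)v_i\le\hat v_i\le(1+\theta)v_i$, and let $\tilde v_i=v_i$ otherwise. Run Algorithm 1 on $\tilde v$. With probability more than $0.35$ it hires a maximizer $b$ of $\tilde v$, and
\[
(1+\theta)v_b\ge\tilde v_b\ge\tilde v_{i^*}\ge(1-\theta)v^* .
\]
If $\epsilon\le\theta$, then $\tilde v=\hat v$ and candidate $1$ is hired. In that case $(1+\epsilon)v_1\ge\hat v_1\ge\hat v_{i^*}\ge(1-\epsilon)v^*$. For $0<\theta\le1/2$, the ratio is thus always at least $1-\epsilon/\theta$.
\end{proof}

The restriction $\epsilon\le1$ allows arbitrary underestimates but no overestimate by more than a factor of two. Under it, the classical constant $1/e$ is compatible with consistency.

\begin{theorem}\label{thm:range}
There is an algorithm for COSP that does not know $\epsilon$ and, for every $\epsilon\in[0,1]$, has competitive ratio at least
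\[
1-\epsilon+\frac{2\epsilon^2}{e(1+\epsilon)}\ \ge\ \max\Bigl\{\frac1e,\ 1-\epsilon\Bigr\}.
\]
\end{theorem}

\begin{proof}
Place candidate $1$ last and give the others independent uniform times. Hire the first record after time $1/e$ whose value is at least $\hat v_1$. If candidate $1$ is reached, hire it. We have $\hat v_1\ge(1-\epsilon)v^*$ and $v_1\ge\hat v_1/(1+\epsilon)$.

Let $Y=\{i\ge2:v_i\ge\hat v_1\}$. If $Y=\emptyset$, then candidate $1$ is hired, and the ratio is at least $\frac1{1+\epsilon}=1-\epsilon+\frac{\epsilon^2}{1+\epsilon}$.

Otherwise the algorithm runs Dynkin's rule on $Y$. It hires the best member of $Y$ with probability at least $\psi(1/e)=1/e$. It reaches candidate $1$ exactly when that member arrives before $1/e$. One of these two candidates is $i^*$, so the ratio is at least
\[
\frac1e+\Bigl(1-\frac2e\Bigr)(1-\epsilon)+\frac1e\cdot\frac{1-\epsilon}{1+\epsilon}
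=1-\epsilon+\frac{2\epsilon^2}{e(1+\epsilon)} .
\]
The left side is at least $1/e$, and the right side is at least $1-\epsilon$.
\end{proof}

\section{An Upper Bound for Scheduling One Candidate}\label{sec:upper}

Say that an algorithm \emph{schedules one candidate} if it orders $2,\dots,n$ uniformly at random and inserts candidate $1$ at a position drawn independently of that order. This class contains Algorithm 1, the algorithm of~\cite{KDBHM}, and all algorithms for ROSP.

\begin{theorem}\label{thm:upper}
A perfectly consistent algorithm that schedules one candidate has worst-case competitive ratio less than $0.3644$, where the worst case is over all $n$ and all instances.
\end{theorem}

\begin{proof}
Suppose the ratio is always at least $c$. Fix $K$, take $n$ and $L$ large, and set $\hat v_i=L^{-i}$. Let $\beta$ be the random fraction of the candidates $2,\dots,n$ that precede candidate $1$. Until it sees a mistake, the algorithm must reject these candidates and must hire a correct candidate $1$.

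\paragraph{The instances.}
First let $v_1=0$ and leave all other candidates correct. Candidate $2$ can be hired only after candidate $1$ arrives, so
\begin{equation}\label{eq:ub0}
c\le\E[1-\beta]+1/L .
\end{equation}
Next, for $1\le k\le K$, give $k$ random candidates among $2,\dots,n$ distinct values from $\{L,L^2,\dots\}$, assigned in random order. Leave the others correct. The algorithm must hire the best candidate with probability at least $c-1/L$.

\paragraph{Reduction to relative ranks.}
Once the large values are replaced by their relative ranks, there are finitely many pairs of a schedule and a history. For each $j\le K$, color every $j$-subset of $\{L,L^2,\dots\}$ by the conditional hiring probabilities at all such pairs that show these $j$ values. Round the probabilities to a grid, so that there are finitely many colors. Ramsey's theorem gives an infinite set that is homogeneous for all these colorings. We draw the large values from this set. With a fine enough grid, we may then assume that the algorithm uses only their relative ranks, at an arbitrarily small loss.

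Now let the $k$ large candidates arrive at independent uniform times. Draw the schedule, and treat an arrival at time $t$ as occupying position $\lceil(n-1)t\rceil$ among $2,\dots,n$. This reproduces the random instance unless two positions coincide, which has probability at most $k^2/(n-1)$. We obtain a continuous-time rule that sees only times and relative ranks and fails if nothing arrives by time $\beta$. For each $k\le K$, it succeeds with probability at least $c-o(1)$.

\paragraph{A geometric prior.}
Let $a=0.075$ and $q=1-a$, and draw $k\ge1$ with probability $aq^{k-1}$. Measure time by $x=a+qt$. The density of seeing the first $j$ arrivals at given times, the last being $t$, is
\[
\sum_{k\ge j}aq^{k-1}\frac{k!}{(k-j)!}(1-t)^{k-j}=\frac{aq^{j-1}j!}{x^{j+1}} .
\]
So after $j\ge1$ arrivals, the next one has intensity $(j+1)\,dx/x$. It is a record with probability $1/(j+1)$. The records after the first arrival therefore form a Poisson process of intensity $dx/x$, whatever has been observed.

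A record at $x$ is the last record with probability $x$. The optimal value of continuing from $x$ solves $V'(x)=-(x-V(x))_+/x$ with $V(1)=0$. Hence $V(x)=\psi(\max\{x,1/e\})\le1/e$. A first arrival at $x$ is thus worth at most $\max\{x,1/e\}$, and its density in $x$ is $a/(qx^2)$. With $y=a+q\beta$, we get
\[
(1-q^K)(c-o(1))\le\frac aq\,\E\int_a^y\frac{\max\{x,1/e\}}{x^2}\,dx .
\]
Add $3a/2$ times~\eqref{eq:ub0}, using $1-\beta=(1-y)/q$. Letting the errors tend to zero and $K\to\infty$ gives
\[
\Bigl(1+\frac{3a}2\Bigr)c\le\frac aq\max_{a\le y\le1}\left[\int_a^y\frac{\max\{x,1/e\}}{x^2}\,dx+\frac32(1-y)\right].
\]
The bracket is concave and is maximized at $y=2/3$. Therefore
\[
c\le\frac{1/e+a\,(\frac12-\ln\frac32)}{(1-a)(1+\frac{3a}2)}<0.3644 .\qedhere
\]
\end{proof}

\section{Concluding Remarks}

When one candidate is scheduled, the optimal robustness under perfect consistency lies between $0.35$ and $0.3644$, compared with about $0.306$ for a random order. Two questions remain open. The first is whether scheduling several candidates can reach $1/e$. The second is whether robustness $0.35$ for unrestricted errors is compatible with the full term $\frac{1-\epsilon}{1+\epsilon}$, as robustness $0.306$ is by~\cite{CT}.

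\appendix
\section{Appendix}

\subsection{Lemmas}

Given $A$, the variables $u_i$ for $i\in A$ are independent and uniform on $[0,t]$. For $i\in A$ and $x\ge s$, we have $t_i\le x$ exactly when $u_i\le x$. Both statements include $i=1$. Let $z$ be the best member of $A$; if $A=\emptyset$, there is nothing to prove. No record arrives strictly between $t_z$ and $t$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $u_z\le x$, then nobody is hired before $t$. This has probability $(x\wedge t)/t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Conditions (a) and (b) apply to no member of $A$, and (c) applies only if $\lambda=2$. For a trigger $y$, put $d_y=\max\{r,e_y\}$. By (c), (d) and (e), a candidate $i\in A$ can be hired only if one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $t_i>\max\{e_y,t_y\}$ for some trigger $y\ne i$;
\item $i$ is itself a trigger and $t_i>d_i$.
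\end{enumerate}
Each implies $t_i\ge\sigma$, which proves the first claim.

Suppose $\sigma<t$. Let $\sigma'$ be the minimum of $t$ and the times $\max\{e_y,t_y\}$ over triggers $y\ne z$. Then $\sigma'\ge\sigma$, and $\sigma'$ is independent of $u_z$. If $t_z\le\sigma'$, no candidate before $z$ satisfies (i) or (ii), and $z$ does not satisfy (i).

If $z$ is not a trigger, it follows that $R\ge\E[\sigma'\mid A]/t=\E[\sigma\mid A]/t$.

If $z$ is a trigger, it follows that $R\ge\E[\sigma'\wedge d_z\mid A]/t$. Fix all times except $t_z$. It suffices to show that the mean of $\sigma\wedge\kappa$ over $u_z$ is at most $\sigma'\wedge d_z$. The mean is at most $\sigma'$ because $\sigma\le\sigma'$. If $e_z>w$, it is at most $\kappa\le d_z$ by admissibility. If $e_z\le w$, then $\sigma\le\max\{w,u_z\}$. Since $u_z$ is uniform on $[0,t]$ with $t\le1$, the mean is at most
\[
\int_0^1\bigl(\max\{w,u\}\wedge0.58\bigr)du=0.58-\frac{0.58^2-w^2}2=0.47305<r=d_z .\qedhere
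\]
\end{proof}

\subsection{The Integrals in Case 5}\label{app:int}

Define
\[
J_k(x)=\int_x^1\frac{(1-u)^k}u\,du=\ln\frac1x-\sum_{i=1}^k\frac{(1-x)^i}i,
\qquad
I_k(x)=\int_w^x\psi'(u)(1-u)^k\,du .
\]
To within $10^{-5}$, we have $\psi(w)=0.36744$ and
\[
\begin{array}{lll}
I_1(0.48)=-0.00841,&I_1(0.55)=-0.01975,&I_1(0.58)=-0.02534,\\
I_2(0.58)=-0.01260,&J_1(0.58)=0.12473,&J_2(0.48)=0.07877,\\
J_2(0.504)=0.06617,&J_2(0.55)=0.04659,&J_2(0.58)=0.03653,\\
J_3(0.48)=0.03190,&J_3(0.55)=0.01621.&
\end{array}
\]

\paragraph{The rows with $i^*=2$.}
The function $f$ rises by less than $0.0005$ on $[w,1/e]$, decreases on $[1/e,r_2]$, and increases on $[r_2,1]$. Where only an upper bound on $G$ is available, we use it in~\eqref{eq:G} on $[w,r_2]$, subtract $0.0005$, and drop the integral over $[r_2,1]$. In order, the four rows give
\begin{align*}
\psi(w)+I_1(0.58)-0.58\,J_1(0.58)+0.42^2/2&>0.3579,\\
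\psi(w)+I_2(0.58)-0.0005&>0.3543,\\
\psi(w)+I_1(r)-rJ_2(r)+0.45^3/3&>0.3515,\\
\psi(w)+I_1(r)-r\bigl(J_3(r)-J_3(0.55)\bigr)-0.0005&>0.3509 .
\end{align*}

\paragraph{The rows with $i^*=1$.}
Here $f(w)=p\,\psi(w)+(1-p)w>0.36342$. We have $f'=p\psi'+1-p$ below $\kappa$ and $f'(x)=-p\kappa/x$ above $\kappa$. In the first two rows $G$ is known exactly, and~\eqref{eq:G} gives
\begin{align*}
f(w)+pI_2(0.58)+(1-p)\frac{0.65^3-0.42^3}3-0.58\,pJ_2(0.58)&>0.3527,\\
f(w)+pI_1(r_2)+(1-p)\frac{0.65^2-(1-r_2)^2}2-r_2\,pJ_2(r_2)&>0.3537,
\end{align*}
where the second line holds for both values of $r_2$.

For the last two rows, put $b=0.55$ and $b=0.504$ respectively. In each case $f\ge f(w)$ on $[w,b]$, and $f$ decreases on $[b,1]$. Hence $\E f(\sigma)\ge f(w)+\int_b^1f'G$, and the upper bounds on $G$ give
\begin{align*}
f(w)-0.55\,p\bigl(J_2(0.55)-0.42^3/3\bigr)&>0.3541,\\
f(w)-r\,p\bigl(J_2(0.504)-0.45^3/3\bigr)&>0.3501 .
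\end{align*}

\end{document}
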